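# How Large Must a Path Kernel Be to Compete with Static Routing?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Path kernels store a distribution on exponentially many paths as one weight per edge. For the dynamic routing problem, Takimoto and Warmuth showed that such weights can compete with the best single path. We ask what it takes to compete with the best fixed setting of the weights, that is, with the best static *probabilistic* routing. Our digraphs are acyclic, our protocols are deterministic, and regret is the logarithm of the competitive ratio.

We first give a series parallel digraph with $N$ paths on which every protocol that routes by one weight per edge loses a factor of $N/4$ per packet. Uniform routing, which never learns, loses at most $N$. We then let the protocol use a path kernel on any acyclic digraph with $M$ edges, chosen anew in each trial. For networks with $m$ edges and $m\le M\le 2^{cm}$, where $c>0$ is a constant, the optimal worst-case regret in $T$ trials is $m+m^2T/M$ up to factors polylogarithmic in $M$. The same trade-off holds for protocols with $M$ bits of memory. The protocol that attains it is not computationally efficient. Finally, we characterize the networks on which one weight per edge gives logarithmic regret. On all others it gives linear regret.

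**Keywords:** Path Kernels, On-Line Algorithms, Dynamic Routing, Lower Bounds, Weight Pushing.

## 1. Introduction

Additive kernel algorithms represent their hypothesis by past examples, so the representation grows with the number of trials. The multiplicative algorithms of Takimoto and Warmuth (2003) avoid this growth. They keep a distribution on the paths of a digraph in *product form*: the edges carry transition probabilities, and the probability of a path is their product. After an update, the Weight Pushing algorithm of Mohri (1998) restores this form. One weight per edge thus summarizes a history of any length.

One of their applications is dynamic routing. In each trial a packet follows a random path, and each edge lets it through with a probability chosen by an adversary. The protocol wants to maximize the probability that all packets arrive. Their Bayes algorithm, started from the uniform prior, comes within a factor of $N$ of the best of the $N$ paths, however many packets are sent.

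A single path is a weak opponent in this problem. If two parallel links fail alternately, then each path has success probability zero, while a fair coin has positive success probability. The natural opponent is the best fixed assignment of transition probabilities. In this paper we determine how far the path kernel method extends to this opponent on acyclic networks.

On the network itself the method can fail almost completely: a deterministic product-form protocol may gain no more than a factor of four per packet over the guarantee of uniform routing. The obvious repair is to use a larger digraph, for example by letting the packet carry some state. We show that a digraph with $M$ edges leaves a regret of $\Omega(m^2/(M\ln M))$ per trial on a certain network with $m$ edges, until $M$ is exponential in $m$. We also show that on every acyclic network, total regret
$$O\!\left(m\ln^3M+\frac{m^2T\ln^4M}{M}\right)$$
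is attainable if running time is ignored. So below the exponential range, a worst-case regret of order $m$ requires a kernel with about $mT$ edges, and this many suffice, all up to logarithmic factors. This is the size of the entire input. Against this opponent, path kernels must grow just as additive kernel expansions do.

**Paper outline:** Section 2 defines the problem and the two resources that we measure, size and memory. Section 3 gives the example on which product form fails. We prove the lower bound for larger kernels in Section 4 and the matching upper bound in Section 5. Section 6 characterizes the digraphs on which product form suffices, and Section 7 lists open problems. Appendix A extends part of the memory bound to randomized protocols and independent, identically distributed traffic.

**Relationship to previous work:** The closest result is Theorem 2 of Takimoto and Warmuth (2003), which treats single paths as opponents. Later work on the optimality of path kernel algorithms (Koolen et al., 2010; Audibert et al., 2014; Fan et al., 2025) concerns linear losses. There a mixture of paths never beats the best path, so our question does not arise. On a bundle of parallel edges our problem is the universal portfolio problem of Cover (1991), whose opponents form a convex set. In general they do not. Abe and Warmuth (1992) showed that the related off-line problem of training probabilistic automata is computationally hard. Our lower bounds need no complexity assumption.

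Trade-offs between memory and regret are known for experts with arbitrary bounded losses (Srinivas et al., 2022; Peng and Rubinstein, 2023). Those results do not address the size of the hypothesis, or losses that are described by only $m$ numbers. We know of no earlier size or memory trade-off for the present problem.

Our upper bound borrows several tools. The digraph it builds resembles Fixed Share (Herbster and Warmuth, 1998) run along the path instead of over time, and also the copying model of Li and Stephens (2003). We use $\varepsilon$-nets (Haussler and Welzl, 1987) with the weight doubling of Clarkson (1995) and Brönnimann and Goodrich (1995). The new step is to apply weight pushing to the adversary's conductances, which splits the regret into local events that each depend on few parameters.

## 2. Routings, Protocols and Their Size

Throughout, $G$ is an acyclic digraph with a source, a sink and $m\ge2$ edges. Parallel edges are allowed, and every edge lies on a source-to-sink path. Unless other endpoints are named, a path runs from the source to the sink. The number of paths is $N\le 2^m$.

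For a vector $x$ on the edges, $\Phi(x)$ has the component $\prod_{e\in P}x_e$ for each path $P$. The path kernel is $K(x,x')=\Phi(x)\cdot\Phi(x')$. We write $K_{v,v'}(x,x')$ for the corresponding sum over the paths from $v$ to $v'$, with $K_{v,v}=1$.

A *routing* is a non-negative vector $u$ on the edges whose outflow is one at every vertex except the sink. Then $\Phi(u)$ is a distribution on the paths, and such distributions are said to be in *product form*. The uniform distribution is an example: give the edge $(v,v')$ the number of paths from $v'$ to the sink divided by the number from $v$.

Trial $t$ has three steps:

1. The protocol chooses a distribution $W_t$ on the paths, as a function of the past.
2. The adversary reveals conductances $d_{t,e}\in[0,1]$, with $\Phi(d_t)\neq0$.
3. The packet arrives with probability $a_t=W_t\cdot\Phi(d_t)$.

The *regret* of a protocol in $T$ trials is
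$$R_T=\sup_{d_1,\dots,d_T}\ \max_{\text{routings }u}\ \left(\sum_{t=1}^T\ln K(u,d_t)-\sum_{t=1}^T\ln a_t\right).$$
Its competitive ratio is $e^{R_T}$. The protocol that always uses the uniform distribution has $a_t\ge K(u,d_t)/N$ for every $u$. Hence it satisfies
$$R_T\le T\ln N. \tag{2.1}$$

We measure two resources.

**Size.** Let $H$ be an acyclic digraph with a source and a sink, in which each edge is labeled either by an edge of $G$ or by the empty symbol. Assume that the labels along every path of $H$ spell a path of $G$. A routing on $H$ then induces a distribution $W$ on the paths of $G$. The quantity $W\cdot\Phi(d)$ is one kernel computation on $H$, in which edges labeled $e$ receive input $d_e$ and empty edges receive input one. A protocol has *size* $M$ if each $W_t$ arises in this way from some $H$ with at most $M$ edges. The digraph $H$ may depend on the whole history. A *product-form protocol* always uses $H=G$.

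**Memory.** A protocol has $B$ *bits of memory* if it has at most $2^B$ states, $W_t$ is a function of the current state, and the next state is a function of the current state and $d_t$. Work space within a trial is free.

Our protocols are deterministic. The lower bounds of Sections 3, 4 and 6 are proved trial by trial, so they also hold for randomized protocols when the adversary sees $W_t$ before choosing $d_t$. They all use the following observation.

Fix routings $u_1,\dots,u_k$. For conductances $d$ with all $K(u_j,d)>0$, define the *gain* of $d$ against $W$ as
$$\frac1k\sum_{j=1}^k\ln K(u_j,d)-\ln\bigl(W\cdot\Phi(d)\bigr). \tag{2.2}$$
Suppose the adversary can gain at least $\gamma$ against every distribution that the protocol may use. Then $R_T\ge\gamma T$, because the best of the $u_j$ does at least as well as their average.

## 3. A Digraph on Which Product Form Barely Helps

Let $C_n$ be the digraph of the subset kernel. It is a series composition of $n$ pairs of parallel edges, each pair having a top and a bottom edge. We identify its paths with $\{0,1\}^n$.

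**Theorem 1** *Let $G$ be the parallel composition of two copies of $C_n$, so that $N=2^{n+1}$. Every product-form protocol on $G$ has $R_T\ge T\ln(N/4)$.*

**Proof** Let $P_j$ be the all-top path and $P_j'$ the all-bottom path of copy $j$. Routing $u_1$ chooses $P_1$ or $P_2'$ with probability $1/2$ each. Routing $u_2$ chooses $P_1'$ or $P_2$ with probability $1/2$ each.

Let $W=\Phi(w)$ for a routing $w$. The four weights leaving the source have product at most $4^{-4}$. At each of the $2(n-1)$ inner vertices, the two outgoing weights have product at most $1/4$. Therefore
$$W_{P_1}W_{P_2}W_{P_1'}W_{P_2'}\le 4^{-4}\,4^{-2(n-1)}=N^{-4}.$$
By symmetry assume $W_{P_1}W_{P_2}\le N^{-2}$. Choose $s_1,s_2\in(0,1]$ with $s_j\ge W_{P_j}$ and $s_1s_2=N^{-2}$. The adversary gives conductance $s_2$ to the first edge of $P_1$ and $s_1$ to the first edge of $P_2$. The other edges of these two paths get one, and all remaining edges get zero. Then
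$$W\cdot\Phi(d)=W_{P_1}s_2+W_{P_2}s_1\le 2N^{-2},\qquad \sqrt{K(u_1,d)K(u_2,d)}=\frac{\sqrt{s_1s_2}}2=\frac1{2N}.$$
So the gain (2.2) is at least $\ln(N/4)$. ■

By (2.1), the theorem is tight up to the constant four. It places no restriction on the update rule or the memory. The failure comes from product form alone.

## 4. A Lower Bound for Larger Path Kernels

A digraph of about twice the size can represent all mixtures of the two routings used above. We now show that enlarging the digraph reduces the regret per trial only about in inverse proportion to the size.

Let $G_n$ be $C_n$ together with one extra edge from the source to the sink, called the *bypass*. It has $m=2n+1$ edges.

**Theorem 2** *Let $n\ge16$ and $T\ge1$. Every protocol on $G_n$ has $R_T\ge n\ln2$. Moreover:*

*(a) If $n\le B\le2^{n/4}$, then every protocol with $B$ bits of memory, whatever its size, has*
$$R_T\ge\frac{n^2T}{70B}.$$

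*(b) If $M\ge m$ and $6M\log_2M\le2^{n/4}$, then every protocol of size $M$, whatever its memory, has*
$$R_T\ge\frac{n^2T}{420\,M\log_2M}.$$

**Proof** For the first claim, the adversary gives conductance one to a least likely path of $W_1$ and zero to all other edges. In later trials all conductances are one. This forces regret at least $\ln N$.

We prove the bound of (a) under a weaker assumption than bounded memory:

> (∗) There is a set $\mathcal V$ of at most $2^B$ distributions on the paths such that every $W$ used by the protocol satisfies $W\le3\nu$ componentwise for some $\nu\in\mathcal V$.

Put $\delta=2^{-n/4}$ and $k=\lfloor2B/n\rfloor+1\le3B/n$. Draw $x_1,\dots,x_k$ independently and uniformly from $\{0,1\}^n$. Each $\nu$ gives weight more than $\delta^2$ to at most $2^{n/2}$ strings. So the probability that some $\nu\in\mathcal V$ gives weight more than $\delta^2$ to all the $x_j$ is at most $2^B2^{-nk/2}<1$. Fix strings for which this does not happen.

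Let $u_j$ be the routing that chooses the bypass or the path $x_j$, with probability $1/2$ each. Consider a distribution $W$ used by the protocol, and let $p$ be its weight on the bypass. By (∗) there is a $j$ with $W_{x_j}\le3\delta^2$. The adversary has two moves.

The first move gives conductance zero to the bypass and one to all other edges. Every $u_i$ succeeds with probability $1/2$, and the protocol with probability $1-p$. The gain is
$$-\ln(2-2p)\ge2p-1.$$

The second move gives conductance $\delta$ to the bypass, one to the edges of $x_j$, and zero to the rest. Every $u_i$ succeeds with probability at least $\delta/2$, and $u_j$ with probability at least $1/2$. The protocol succeeds with probability at most $\delta(p+3\delta)$. With $g=\frac1k\ln\frac1\delta$, the gain is at least
$$g-\ln(2p+6\delta)\ge g-(2p-1)-6\delta.$$

The two gains sum to at least $g-6\delta$. Since $n\ge16$ and $B\le1/\delta$,
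$$g\ge\frac{n^2\ln2}{12B}\ge12\delta.$$
So the better move gains at least $g/4\ge n^2/(70B)$. This proves (a).

For (b) we verify (∗) with $B=6M\log_2M$. Let $W$ be induced by a routing on a digraph $H$ with at most $M$ edges. We may assume that every vertex and edge of $H$ lies on a path, and name the vertices from $\{0,\dots,M\}$, with source $0$ and sink $M$.

Round each weight up to a multiple of $M^{-2}$. Every outflow is now at most $1+1/M$, so the total path weight lies between $1$ and $(1+1/M)^M<3$. After normalization, the rounded weights induce a distribution $\nu$ on the paths of $G_n$ with $W\le3\nu$.

The rounded digraph is described by $M$ slots. Each slot is empty or holds a tail, a head, a label and a weight. This gives at most $1+(M+1)^2(m+1)(M^2+1)\le M^6$ choices per slot. Hence at most $M^{6M}=2^B$ distributions $\nu$ arise. ■

## 5. A Matching Protocol

In this section we show that Theorem 2 is tight up to logarithmic factors, and that no acyclic network is substantially harder than $G_n$.

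**Theorem 3** *For every $G$ and every $M\ge m$, there is a protocol of size $M$ with $M$ bits of memory such that, for all $T$,*
$$R_T=O\!\left(m\ln^3M+\frac{m^2T\ln^4M}{M}\right).$$
*The hidden constant is absolute.*

A first idea is to keep a posterior on routings and use a mixture of $S$ samples from it. The adversary has $m$ parameters with which to single out routings that the sample missed, and $\ln K(u,d)$ can vary by order $m$ between routings. A direct union bound pays for both, and so loses an extra factor of $m$.

We therefore let the packet switch between the samples on its way. We will show that a routing can then beat the protocol by a large amount only if it beats all samples on many pieces of the digraph. On a small piece this is rare, because the adversary has few parameters there.

Fix an integer $S\ge2$ and put
$$Q=4m^2S,\qquad L=\ln Q,\qquad A=2Q^3,\qquad \eta=\frac1{4\ln A}.$$

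### 5.1 Grids and Intervals

Let $\mathcal U$ be the set of routings whose weights are positive multiples of $1/Q$. Then $|\mathcal U|\le Q^m$. Given any routing $u$, replace $u_e$ by $(\lfloor(Q-m)u_e\rfloor+1)/Q$, and at each vertex add the remaining outflow to one edge. The result $u'\in\mathcal U$ satisfies $u'_e\ge(1-m/Q)u_e$. Paths have at most $m$ edges, so
$$K(u',d)\ge\Bigl(1-\frac1{2S}\Bigr)K(u,d)\ge e^{-1/S}K(u,d)\quad\text{for all }d. \tag{5.1}$$

We also need a grid for rescaled conductances. Let $\beta=Q^{-4m}/S$, and let $\Gamma$ be the set of integer powers of $e^{1/(mS)}$ in $[\beta,2Q^4]$. Note that $\ln|\Gamma|=O(L)$.

Order the vertices topologically, and split the list recursively into halves until single vertices remain. Let $\mathcal I$ be the set of intervals with at least two vertices that occur, including the whole list. Since $G$ has at most $m+1$ vertices, $|\mathcal I|\le m$. The intervals of $\mathcal I$ fall into $h=\lceil\log_2(m+1)\rceil\le m$ levels, some possibly empty, and those on one level are disjoint.

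Let $m_I\ge1$ be the number of edges whose tail is in $I\in\mathcal I$, and let $\mathcal U_I$ be the set of restrictions of members of $\mathcal U$ to these edges. Then
$$|\mathcal U_I|\le Q^{m_I}\qquad\text{and}\qquad\sum_{I\in\mathcal I}m_I\le hm. \tag{5.2}$$

For $u\in\mathcal U$ and $b\in\Gamma^m$, define
$$\kappa_I(u,b)=\max_{v,v'\in I}K_{v,v'}(u,b),\qquad X(u,b)=\min\{K(u,b),A\}.$$
We say that $u$ *overflows* $I$ under $b$ if $\kappa_I(u,b)>A$. A path between two vertices of $I$ stays in $I$. Hence overflow depends only on the values of $u$ and $b$ on the $m_I$ edges with tail in $I$.

**Lemma 4** *Let $\lambda=\ln(2mQ^4A)=O(L)$. For all $u\in\mathcal U$ and $b\in\Gamma^m$,*
$$\ln K(u,b)\le\ln X(u,b)+\lambda\cdot\bigl|\{I\in\mathcal I:u\text{ overflows }I\text{ under }b\}\bigr|.$$

**Proof** Let $I$ have halves $I_1$ and $I_2$. A path from $I_1$ to $I_2$ uses exactly one edge from $I_1$ to $I_2$. There are at most $m$ such edges, and each has $u_eb_e\le2Q^4$. Every $\kappa$ is at least one, so
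$$\kappa_I\le2mQ^4\,\kappa_{I_1}\kappa_{I_2}.$$

Let $o(I)$ count the overflowed members of $\mathcal I$ that are contained in $I$. We show by induction that $\ln\kappa_I\le\ln A+\lambda\,o(I)$. This is immediate if $\kappa_I\le A$, and in particular for single vertices. Otherwise $o(I)=o(I_1)+o(I_2)+1$, and
$$\ln\kappa_I\le\ln(2mQ^4)+2\ln A+\lambda\bigl(o(I_1)+o(I_2)\bigr)=\ln A+\lambda\,o(I).$$
If $K(u,b)>A$, the lemma follows by taking $I$ to be the whole list. Otherwise $K(u,b)=X(u,b)$. ■

### 5.2 The Switching Digraph

Let $r=(h+1)S$ and let $u_1,\dots,u_r\in\mathcal U$. Put $\alpha=1/Q$. The *switching digraph* has a hub $v^0$ and copies $v^1,\dots,v^r$ of each vertex $v$ of $G$. The hub and all copies of the sink are identified, and the hub of the source is the new source. There are two kinds of edges.

1. For each non-sink vertex $v$ and each $i\ge1$, an empty edge leads from $v^0$ to $v^i$. Its weight is $(1-\alpha)/S$ if $i\le S$, and $\alpha/(hS)$ otherwise.
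2. For each edge $e=(v,v')$ and each $i\ge1$, two edges labeled $e$ leave $v^i$. One goes to $(v')^i$ with weight $(1-\alpha)u_{i,e}$. The other goes to $(v')^0$ with weight $\alpha u_{i,e}$.

These weights form a routing on a digraph with at most $3rm$ edges. Let $W$ be the induced distribution. It gives positive weight to every path of $G$.

**Lemma 5** *For all positive conductances $d$ there is a $b\in\Gamma^m$ such that*

*(i) $K(u,d)/(W\cdot\Phi(d))\le K(u,b)$ for every routing $u$;*

*(ii) $\sum_{i=1}^SK(u_i,b)\le S+7$;*

*(iii) none of $u_1,\dots,u_r$ overflows any interval under $b$.*

**Proof** Let $Z_v>0$ be the success probability of a packet started at the hub $v^0$. Thus $Z_{\rm sink}=1$ and $Z_{\rm source}=W\cdot\Phi(d)$. We push these values onto the conductances: for $e=(v,v')$ put $c_e=d_eZ_{v'}/Z_v$. The ratios telescope along paths, so every routing $u$ satisfies
$$K_{v,v'}(u,c)=K_{v,v'}(u,d)\,Z_{v'}/Z_v. \tag{5.3}$$

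Consider the packets that enter one of the first $S$ copies at the source and never switch. They show that
$$Z_{\rm source}\ge(1-\alpha)^{m+1}\frac1S\sum_{i\le S}K(u_i,d).$$
Since $(1-\alpha)^{m+1}\ge1-\frac1{2S}\ge e^{-1/S}$, we get
$$\frac1S\sum_{i\le S}K(u_i,c)\le e^{1/S}. \tag{5.4}$$

Now fix $i\le r$ and $v\ne v'$. Consider the packets that enter copy $i$ at $v$ and next reach a hub at $v'$. Each empty edge has weight at least $2\alpha^2$, and $(1-\alpha)^m\ge1/2$. Hence $Z_v\ge\alpha^3K_{v,v'}(u_i,d)Z_{v'}$. By (5.3),
$$K_{v,v'}(u_i,c)\le Q^3. \tag{5.5}$$
Since $u_{i,e}\ge1/Q$, this also gives $c_e\le Q^4$ for every edge.

Let $b_e$ be the least element of $\Gamma$ that is at least $c_e$. Then (i) follows from (5.3). Also $b_e\le e^{1/(mS)}\max\{c_e,\beta\}$. So for a path $P$ between any two vertices,
$$\prod_{e\in P}b_e\le e^{1/S}\Bigl(\prod_{e\in P}c_e+\beta Q^{4m}\Bigr)=e^{1/S}\Bigl(\prod_{e\in P}c_e+\frac1S\Bigr).$$
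A routing gives total weight at most one to the paths from $v$ to $v'$. Therefore
$$K_{v,v'}(u_i,b)\le e^{1/S}\bigl(K_{v,v'}(u_i,c)+1/S\bigr).$$
By (5.5) the right side is at most $2Q^3=A$, which is (iii). By (5.4) we obtain $\sum_{i\le S}K(u_i,b)\le Se^{3/S}\le S+7$, where the last step uses $S\ge2$. This is (ii). ■

### 5.3 Choosing the Copies

The vector $b$ depends on the routings $u_i$. So we choose these routings to be representative for all $b$ at once. Put
$$\varepsilon_0=\frac{m\ln|\Gamma|+9}{S},\qquad\varepsilon_I=\frac{m_I\ln|\Gamma|+\ln(4m)}{S}.$$

**Lemma 6** *Let $\pi$ be a distribution on $\mathcal U$, and let $\pi_I$ be a distribution on $\mathcal U_I$ for each $I\in\mathcal I$. There are $u_1,\dots,u_r\in\mathcal U$ such that every $b\in\Gamma^m$ with properties (ii) and (iii) of Lemma 5 satisfies*
$$\mathbb E_{u\sim\pi}X(u,b)^\eta\le1+\varepsilon_0, \tag{5.6}$$
$$\Pr_{u\sim\pi_I}(u\text{ overflows }I\text{ under }b)\le\varepsilon_I\quad\text{for all }I\in\mathcal I. \tag{5.7}$$

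**Proof** Draw $u_1,\dots,u_S$ independently from $\pi$. For each of the $h$ levels, draw $S$ further routings independently as follows. On each interval $I$ of the level use a sample from $\pi_I$, and at the remaining vertices use any fixed member of $\mathcal U$. The intervals of a level are disjoint, so this gives a member of $\mathcal U$.

We first treat (5.7). Fix $I$ and values of $b$ on its $m_I$ edges for which (5.7) fails. The probability that none of the $S$ samples from $\pi_I$ overflows $I$ is at most $e^{-S\varepsilon_I}=|\Gamma|^{-m_I}/(4m)$. Sum over these values and over $I$. With probability at least $3/4$, every $b$ with property (iii) satisfies (5.7).

For (5.6) we use the inequality
$$x^\eta+e^{-\eta(x-1)}\le2\qquad(0<x\le A). \tag{5.8}$$
To check it, note that the derivative of the left side has the sign of $\eta(x-1)-(1-\eta)\ln x$. This function is convex, vanishes at $1$, and has negative slope there. So the left side increases up to $x=1$, then decreases, and then increases again. Its maximum on $(0,A]$ is at $1$ or at $A$. The value at $1$ is two, and the value at $A$ is at most $e^{1/4}+e^{-1}<2$.

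Fix a $b$ for which (5.6) fails, and write $X_i=X(u_i,b)$. Property (ii) implies $\sum_{i\le S}(X_i-1)\le7$. By Markov's inequality and (5.8), this has probability at most
$$e^{7\eta}\bigl(\mathbb E\,e^{-\eta(X_1-1)}\bigr)^S\le e^{7}\bigl(2-\mathbb E X_1^\eta\bigr)^S\le e^{7-S\varepsilon_0}<\tfrac14|\Gamma|^{-m}.$$
Sum over $b$. With probability at least $3/4$, every $b$ with property (ii) satisfies (5.6). Hence some outcome of the sampling has both properties. ■

### 5.4 The Multiplicative Updates

The protocol works in blocks of $S$ trials. At the start of each block it sets $\pi$ and all $\pi_I$ to be uniform. Each trial proceeds as follows.

1. Take the lexicographically first $u_1,\dots,u_r$ that satisfy Lemma 6. Use the distribution $W_t$ of their switching digraph.
2. On receiving $d_t$, raise its zero entries to a positive value so small that $W_t\cdot\Phi(d_t)$ grows by a factor of at most $e^{1/S}$. Let $b_t$ be the vector that Lemma 5 gives for these positive conductances.
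3. Multiply each $\pi(u)$ by $X(u,b_t)^\eta$. For every $I$, double $\pi_I(u)$ for each $u$ that overflows $I$ under $b_t$. Normalize all the distributions.

**Proof of Theorem 3** Fix $u\in\mathcal U$ and one block, possibly incomplete. By Lemmas 5 and 6, the normalizing constants in Step 3 are at most $1+\varepsilon_0$ for $\pi$ and $1+\varepsilon_I$ for $\pi_I$.

The weight $\pi(u)$ starts at no less than $Q^{-m}$ and never exceeds one. Summing over the block therefore gives
$$\eta\sum_t\ln X(u,b_t)\le mL+S\varepsilon_0=O(mL).$$
In the same way, if $u$ overflows $I$ in $n_I$ trials of the block, then
$$n_I\ln2\le m_IL+S\varepsilon_I=O(m_IL).$$
By Step 2, Lemma 5(i), Lemma 4 and (5.2),
$$\sum_t\ln\frac{K(u,d_t)}{a_t}\le1+\sum_t\ln X(u,b_t)+\lambda\sum_{I\in\mathcal I}n_I=O(mL^2)+O(hmL^2)=O(mL^3).$$
By (5.1), passing from $\mathcal U$ to arbitrary routings costs at most one more per block. Hence
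$$R_T=O\bigl(mL^3(1+T/S)\bigr).$$

The size of the protocol is at most $3m(h+1)S$. Its state is the list of vectors $b_t$ from the current block, which takes $O(mSL)$ bits. Take $S=\lfloor c_0M/(m\ln M)\rfloor$ for a small enough absolute constant $c_0>0$.

If $S\ge2$, then $L=O(\ln M)$, both resources are at most $M$, and the claimed bound follows. If $S<2$, then $M=O(m\ln M)$. In that case we use the uniform distribution, whose regret is at most $mT=O(m^2T\ln M/M)$ by (2.1). ■

## 6. When One Weight per Edge Suffices

We now return to product-form protocols. A *cut vertex* is a vertex that lies on every path. A *junction* is a directed path $v_1,\dots,v_\ell$, with $\ell\ge1$, that contains no cut vertex and in which $v_1$ has at least two incoming edges and $v_\ell$ has at least two outgoing edges.

The digraphs of the subset and polynomial kernels have no junction, and neither does a tree whose leaves are merged into a sink. For $n\ge2$, adding the bypass to $C_n$ creates one.

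**Theorem 7** *There is an absolute constant $\gamma>0$ with the following property. If $G$ has no junction, then some product-form protocol has $R_T\le m\ln(T+1)$ for all $T$. If $G$ has a junction, then every product-form protocol has $R_T\ge\gamma T$ for all $T$.*

**Proof** The *flow* $f$ of a distribution on paths assigns to each edge and each vertex the probability that the path uses it. The routing that gives weight $f_e/f_v$ to each edge $e$ leaving $v$ has the same flow. Its weights may be chosen arbitrarily where $f_v=0$.

*No junction.* The cut vertices split $G$ into components in series. Consider an inner vertex $v$ of a component. There is either only one path from the source of the component to $v$, or only one path from $v$ to its sink. Otherwise two paths would merge at or before $v$ and two would separate at or after $v$, which gives a junction.

Take any distribution on the paths of the component. In both cases the probability of leaving $v$ by $e$, given the path so far, is $f_e/f_v$. By the chain rule the distribution is in product form and is determined by its flow. Consequently the incidence vectors of the paths are affinely independent. They lie in the hyperplane where the source has outflow one, so the component has no more paths than edges.

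The success probability is a product over the components. Thus the problem splits into one portfolio problem per component, with the paths as assets. For $k$ assets, the universal portfolio with uniform prior earns at least $(T+1)^{-(k-1)}$ times the wealth of every constant rebalanced portfolio (Cover and Ordentlich, 1996). Using it in each component gives the first claim.

*Reduction to finitely many digraphs.* Now let $J=(v_1,\dots,v_\ell)$ be a shortest junction. Then $v_i$ has one outgoing edge for $i<\ell$, and one incoming edge for $i>1$. So every path either contains $J$ or avoids it.

Let $P_0$ be a path containing $J$. Since $v_1$ is not a cut vertex, some other path avoids $J$. Let $p$ be its last vertex on $P_0$ before $J$, and let $q$ be its next vertex on $P_0$. Then $q$ lies after $J$. Let $P_1$ be the path that takes this detour from $p$ to $q$ and otherwise follows $P_0$.

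Choose an edge into $v_1$ that is not on $P_0$, and extend it backwards until it first meets $P_0\cup P_1$. Likewise, choose an edge out of $v_\ell$ that is not on $P_0$, and extend it forwards. By acyclicity the two extensions have no inner vertex in common. Let $P_2$ be a path that uses both extensions and $J$, and otherwise stays in $P_0\cup P_1$.

Put $G'=P_0\cup P_1\cup P_2$. It suffices to find two routings on $G'$ for which the adversary gains a fixed positive amount against every routing on $G'$. Indeed, the adversary can give conductance zero to all other edges, and the restriction of a routing on $G$ is dominated edgewise by a routing on $G'$.

Moreover, $G'$ is a path with three detours added. Suppressing vertices with one incoming and one outgoing edge does not change the attainable gains, and it leaves at most ten edges. There are finitely many such digraphs, so the resulting constant is absolute.

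*The two routings.* For $\tau,\theta\in(0,1)$, let $f^\theta$ be the flow of the distribution that puts weights $(1-\tau)\theta$, $(1-\tau)(1-\theta)$ and $\tau$ on $P_0$, $P_1$ and $P_2$. This flow is positive on all of $G'$. Its routing $u^\theta$ gives $P_2$ the probability
$$\rho(\theta)=\prod_{e\in P_2}f^\theta_e\Big/\prod_{v\in P_2}f^\theta_v.$$

For an edge or vertex $z$, consider the ratio $f_z^{1/4}f_z^{3/4}/(f_z^{1/2})^2$, where the fractions are values of $\theta$. It equals one if $z$ lies on both or neither of $P_0$ and $P_1$. Otherwise it tends to $3/4$ as $\tau\to0$. Hence
$$\frac{\rho(1/4)\,\rho(3/4)}{\rho(1/2)^2}\longrightarrow(4/3)^{n_V-n_E},$$
where $n_V$ and $n_E$ count the vertices and edges of $P_2$ that lie on exactly one of $P_0$ and $P_1$.

We claim that $n_V-n_E\ge1$. The elements on exactly one of $P_0$ and $P_1$ are the edges and inner vertices of their two arcs from $p$ to $q$. The path $P_2$ does not contain the arc of $P_0$, because it enters $v_1$ by a different edge. It does not contain the arc of $P_1$, because it visits $v_1$, which lies topologically between $p$ and $q$.

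So each connected piece of the intersection of $P_2$ with an arc contains at most one of $p$ and $q$. Such a piece has one more vertex than it has edges, and therefore contributes at least zero to $n_V-n_E$. The junction $J$ is a piece that contains neither $p$ nor $q$, and it contributes one. This proves the claim. We can therefore fix $\tau$ with
$$\rho(1/4)\,\rho(3/4)>\rho(1/2)^2. \tag{6.1}$$

*The gain.* Use $u^{1/4}$ and $u^{3/4}$ in (2.2), and let $w$ be any routing on $G'$. If $w=u^{1/2}$, the adversary gives conductance one to the edges of $P_2$ and zero to all others. The gain is positive by (6.1).

Otherwise the flow $g$ of $w$ differs from $f^{1/2}$. An acyclic digraph has no non-zero non-negative circulation, so $g_e>f_e^{1/2}$ for some edge $e$. The adversary gives conductance $1-\xi$ to $e$ and one to all other edges. Since $f^{1/2}$ is the average of $f^{1/4}$ and $f^{3/4}$, the gain is $\xi(g_e-f_e^{1/2})+O(\xi^2)$. This is positive for small $\xi>0$.

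Thus the open sets
$$\Bigl\{w:\ \sqrt{K(u^{1/4},d)\,K(u^{3/4},d)}>e^{\gamma'}K(w,d)\Bigr\},$$
taken over all conductances $d$ and all $\gamma'>0$, cover the compact set of routings on $G'$. A finite subcover gives a positive gain that is uniform in $w$. ■

## 7. Conclusion

Against the best single path, one weight per edge suffices for dynamic routing. Against the best static probabilistic routing on an acyclic network, it suffices exactly when the network has no junction. In the worst case, a deterministic protocol of size $M$ has regret $m+m^2T/M$ up to logarithmic factors, from $M=m$ until $M$ is exponential in $m$.

Three questions remain open. The first is to close the logarithmic gap between Theorems 2 and 3. The second concerns running time: our protocol evaluates its kernel in $O(M)$ arithmetic operations, but it finds the kernel by exhaustive search. We do not know the best regret attainable in polynomial time. The third is whether switching is necessary, or whether a plain mixture of about $M/m$ routings can attain the same bound.

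## Appendix A. On Independent Traffic

The adversary of Theorem 2 reacts to the protocol. For memory at least quadratic in $n$, this can be avoided by using a different digraph. We rely on the following result on noisy parities. It was conjectured by Garg et al. (2021) and proved in arXiv:2612.49123 and arXiv:2612.50783. We use Theorem 3.1 of the latter.

> There are constants $c_1\in(0,1]$ and $c_2>0$ such that the following holds for all large $n$ and all $0<\delta\le1$. Let $x$ be uniform in $\mathbb F_2^n$. Each independent sample $(z,y)$ has $z$ uniform in $\mathbb F_2^n$ and $y=\langle z,x\rangle$ with probability $(1+\delta)/2$. A one-pass learner with at most $2^{n/4}$ samples and at most $c_1n^2/\delta^2$ bits of memory outputs $x$ with probability at most $2^{-c_2n}$.

**Theorem 8** *For all large $n$ there is an acyclic digraph with $8n-2$ edges with the following property. Let $B\ge n^2$ and $T\le2^{n/4}$. For every protocol with $B$ bits of memory, even one that uses fresh private random bits in each trial, there are i.i.d. conductance vectors on which its expected regret is at least $c_1n^2T/(8B)$.*

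**Proof** The vertices are the source $(0,0)$, the pairs $(i,s)$ with $1\le i\le n$ and $s\in\mathbb F_2$, and the sink. For each $(\xi,\sigma)\in\mathbb F_2^2$ there is an edge from each vertex $(i-1,s)$ to $(i,s+\sigma)$. Both vertices $(n,s)$ have an edge to the sink. A path is thus a pair of vectors $\xi,\sigma\in\mathbb F_2^n$.

Let $\delta^2=c_1n^2/(2B)$. Given a sample $(z,y)$, draw a fresh uniform $r\in\mathbb F_2^n$. In stage $i$, an edge of type $(\xi,\sigma)$ gets conductance one if $\sigma=r_i+z_i\xi$, and zero otherwise. The edge leaving $(n,s)$ gets conductance $\frac12\bigl(1+\delta(-1)^{s+y+\sum_ir_i}\bigr)$.

Put $\chi(\xi)=(-1)^{y+\langle z,\xi\rangle}$. Given $(z,y)$, a fixed path has non-zero conductance with probability $2^{-n}$, and its conductance is then $\frac12(1+\delta\chi(\xi))$. The expectation of $\chi(\xi)$ given $x$ is $\delta$ for $\xi=x$ and zero otherwise.

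Let $u$ be the routing that chooses $\xi_i=x_i$ and a uniform $\sigma_i$ in each stage. Then $2^{n+1}K(u,d_t)=1+\delta\chi(x)$. The expected logarithm of this quantity is at least $\delta^2/2$, by Pinsker's inequality.

Let $\xi^{(t)}$ be the first component of a path drawn from $W_t$. By Jensen's inequality,
$$\mathbb E\ln(2^{n+1}a_t)\le\ln\mathbb E[2^{n+1}a_t]=\ln\bigl(1+\delta^2\Pr(\xi^{(t)}=x)\bigr).$$
A learner can simulate the first $t-1$ trials and output $\xi^{(t)}$ while retaining $B+O(n)\le2B$ bits. Its random bits can be fixed by averaging. The quoted result therefore gives $\Pr(\xi^{(t)}=x)\le1/4$ for large $n$.

The expected regret is thus at least $\delta^2T/4$ for uniform $x$, and hence for some fixed $x$. For a fixed $x$ the conductance vectors are i.i.d. ■
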